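\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}
\numberwithin{equation}{section}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Zstar}{\mathcal Z^\star}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Sharp step size conditions for augmented primal--dual dynamics with sampled constraints}
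\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
This paper determines which step sizes make the augmented primal--dual iteration with recursive constraint estimation converge. Liu, Chen, Xiong, Xia, and Sun proved almost sure convergence for globally smooth convex conic problems and one family of schedules with separated time scales. We show that neither smoothness nor separation is needed. Let $\alpha_k$ be the primal step, $\kappa\alpha_k$ the multiplier step, and $\gamma_k$ the estimation gain. The iterates converge almost surely to one Karush--Kuhn--Tucker (KKT) point if $\sum\alpha_k=\infty$, $\sum\alpha_k\gamma_k<\infty$, and $\kappa\alpha_k/\gamma_k$ has bounded variation and a limit below one. For power law schedules these conditions are also necessary, including all boundary cases. On a single time scale, the mean squared KKT residual over $T$ iterations is $O(T^{-1/2})$, as are the objective and feasibility errors of the averaged iterate. With a restart rule, almost sure convergence requires no global growth bound.
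\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In augmented primal--dual methods, the constraint value acts on the decision variable through a projection onto the multiplier cone \citep{rockafellar1976,tang2020}. If that value is sampled, the projection turns centered noise into a systematic error. Liu et al.\ \citep{liu2026} showed that this error can create a stable equilibrium outside the KKT set. Their remedy is to feed the projection with a moving average of the observations, updated with a gain $\gamma_k$, while the primal and dual states move with steps $\alpha_k$ and $\kappa\alpha_k$.

The main result of that paper \citep[Theorem~5.3]{liu2026} is almost sure convergence to one KKT point. It assumes a globally Lipschitz objective gradient, a bounded and globally Lipschitz constraint Jacobian, and the schedules
\begin{equation}
\alpha_k=\alpha_0(1+k/\tau_0)^{-a},\qquad
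\gamma_k=\gamma_0(1+k/\tau_0)^{-b},
\label{eq:power}
\end{equation}
with $\tau_0\ge1$, $a=3/4+\vartheta$, $b=1/2+\vartheta$, and $0<\vartheta<1/4$. The accompanying rate, $O(T^{-1/4+\vartheta})$, concerns a dissipation that can vanish at non-KKT points. A finite time bound on the full residual and a relaxation of the Jacobian bound are left as open directions.

These exponents arise because the tracking error is treated as a disturbance whose total effect must be finite. The estimate then has to be much faster than the optimization. We instead regard the estimate as part of the dual dynamics. The resulting system dissipates an energy as soon as the estimation gain exceeds the multiplier step, a threshold that involves no problem data.

For convex conic problems, the contributions are the following.
\begin{enumerate}
\item We prove almost sure point convergence of the same iteration, without differentiability, whenever $\sum\alpha_k=\infty$, $\sum\alpha_k\gamma_k<\infty$, and $\kappa\alpha_k/\gamma_k$ has bounded variation and a limit below one (Theorem~\ref{thm:main}).
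\item We classify the schedules \eqref{eq:power} with $a,b\ge0$. Convergence holds on every instance if and only if
\begin{equation}
a\le1,\quad a+b>1,\quad\text{and}\quad
\bigl[\,b<a,\ \text{ or }\ b=a\text{ and }\kappa\alpha_0<\gamma_0\,\bigr]
\label{eq:region}
\end{equation}
(Theorem~\ref{thm:sharp}). The counterexamples belong to the smooth class of \citep{liu2026}.
\item We bound the averaged full residual, and the objective and feasibility errors of the averaged iterate, by $O(T^{-1/2})$ (Corollary~\ref{cor:rate}). We also remove all global growth bounds by adding restarts, and show that some safeguard is necessary for this (\ref{app:local}).
\end{enumerate}

The proof uses two energies. The first gives stability and controls the motion of the multiplier. The second converts this control into a bound on the KKT residual and the tracking error, using auxiliary sequences that appear only in the analysis. This step takes the place of the limiting trajectory argument in \citep{liu2026}. It is the reason that nonsmooth data are allowed and that a rate follows.

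\section{Related work}
\label{sec:related}

Filters are known to damp the oscillations of saddle point flows. Yamashita et al.\ \citep{yamashita2020} used passive compensators to dispense with strict convexity in continuous time. For equality constraints, the filtered multiplier dynamics of Section~\ref{sec:flow} lie in their passive class when the estimation gain exceeds the multiplier gain, so the threshold has a known explanation in that case. Their treatment of inequalities projects each filter branch separately and gives a different system. You and Mallada \citep{you2021} obtained damping from virtual variables, and Zheng et al.\ \citep{zheng2022} studied a stochastic version for a bilinear problem on compact sets. Sohrabi et al.\ \citep{sohrabi2024} placed a moving average in a proportional--integral multiplier update.

For merely convex stochastic problems, many guarantees concern averaged iterates \citep{bianchi2021,madavan2021}. Almost sure convergence of current iterates is known for extragradient with two step sizes on unconstrained Lipschitz monotone problems \citep{hsieh2020}. It is also known for non-Lipschitz monotone problems on compact sets, by vanishing regularization and smoothing \citep{yousefian2017}. For Lipschitz monotone operators, Kim and Alacaoglu \citep{kim2026} obtained an $O(T^{-1/2})$ squared residual at the last iterate by anchoring, and a faster rate with a stronger oracle. The problems considered here can have both a discontinuous saddle operator and unbounded domains, which these three results do not cover. Our finite time bounds, on the other hand, concern averages along the run.

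Tracking an inner expectation on a fast time scale is the basis of the compositional method of Wang et al.\ \citep{wang2017}. Ghadimi et al.\ \citep{ghadimi2020} gave a single time scale method for smooth compositions. Zhang and Lan \citep{zhanglan2020} interpreted the moving average as a Bregman proximal step in a dual variable; see also \citep{wangyang2023}. The Bregman term in our first energy is an instance of that idea. Measuring nonsmooth stationarity by a proximal displacement follows Davis and Drusvyatskiy \citep{davis2019}.

The closest work is \citep{liu2026}. We take from it the iteration, the order of the observations, and the final passage from convergent energies to convergent iterates. The energy estimates for the coupled conic iteration, the residual bound, and the classification of schedules are the subject of this paper.

\section{Augmented dynamics with a filtered constraint}
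\label{sec:setup}

\subsection{Convex constraints and KKT residuals}

Let $\X\subseteq\R^n$ be a nonempty closed convex set and $\K\subseteq\R^m$ a closed convex cone, with dual cone $\Ccal\coloneqq\K^*$. We study
\[
\min_{x\in\X}f(x)\quad\text{subject to}\quad c(x)\in-\K,
\]
with Lagrangian $L(x,u)\coloneqq f(x)+\langle u,c(x)\rangle$. The KKT set $\Zstar$ consists of the pairs $(x,u)\in\X\times\Ccal$ such that $x$ minimizes $L(\cdot,u)$ on $\X$, $c(x)\in-\K$, and $\langle u,c(x)\rangle=0$.

\begin{assumption}[Convexity]
\label{ass:convex}
The maps $f:\X\to\R$ and $c:\X\to\R^m$ are continuous. The functions $f$ and $\langle u,c(\cdot)\rangle$, $u\in\Ccal$, are convex, and $\Zstar\ne\varnothing$.
\end{assumption}

Fix $\kappa>0$ and a symmetric positive definite matrix $D$. Let $P_D$ be the projection onto $\Ccal$ in the norm $\|v\|_{D^{-1}}\coloneqq(v^\top D^{-1}v)^{1/2}$. For $(x,u)\in\X\times\Ccal$, define
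\[
\begin{aligned}
d(x,u)&\coloneqq P_D(u+Dc(x))-u,\\
p(x,u)&\coloneqq\argmin_{w\in\X}\Bigl\{L(w,u)+\frac\kappa2\|w-x\|^2\Bigr\},\\
\Scal(x,u)&\coloneqq\kappa\|x-p(x,u)\|^2+\|d(x,u)\|_{D^{-1}}^2.
\end{aligned}
\]
The residual $\Scal$ needs no derivatives. For smooth data and $\X=\R^n$, the residual of \citep{liu2026} is
\[
\mathcal R(x,u)\coloneqq\|\nabla f(x)+J_c(x)^\top(u+d(x,u))\|^2+\|d(x,u)\|^2,
\]
where $J_c$ is the Jacobian of $c$.

Consider the change of variables
\begin{equation}
x'=\sqrt\kappa\,x,\quad u'=D^{-1/2}u,\quad
f'(x')=f(x),\quad c'(x')=D^{1/2}c(x),
\label{eq:scaling}
\end{equation}
with $\X'=\sqrt\kappa\,\X$ and $\K'=D^{1/2}\K$. It replaces $(\kappa,D)$ by $(1,I)$, preserves KKT points and $\Scal$, and changes $\mathcal R$ by at most a constant factor. We call the new variables \emph{normalized}. All lemmas, propositions, and proofs use them, and we write $P\coloneqq P_I$.

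We use two standard facts \citep{bauschke2017}. First, by Moreau's decomposition, every $s\in\R^m$ has exactly one representation
\begin{equation}
s=\lambda+\nu,\qquad\lambda\in\Ccal,\quad\nu\in-\K,\quad\langle\lambda,\nu\rangle=0,
\label{eq:moreau}
\end{equation}
and in it $\lambda=P(s)$. Second, $\frac12\|P(s)\|^2=\frac12\dist(s,-\K)^2$ has the $1$-Lipschitz gradient $P(s)$.

\begin{proposition}[Properties of the residual]
\label{prop:residual}
Let Assumption~\ref{ass:convex} hold and let $c$ be $M$-Lipschitz. Then $\Scal$ is continuous, vanishes exactly on $\Zstar$, and
\begin{equation}
\|p(x,u)-p(\tilde x,\tilde u)\|\le\|x-\tilde x\|+M\|u-\tilde u\|.
\label{eq:prox}
\end{equation}
If $\X=\R^n$ and $\nabla f$, $J_c$ are Lipschitz with constants $L_f$, $L_J$, then
\begin{equation}
\mathcal R(x,u)^{1/2}\le(2+M+L_f+L_J\|u\|)\,\Scal(x,u)^{1/2}.
\label{eq:compare}
\end{equation}
\end{proposition}

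\begin{proof}
We have $x=p(x,u)$ exactly when $x$ minimizes $L(\cdot,u)$ on $\X$. By \eqref{eq:moreau}, $d(x,u)=0$ exactly when $c(x)\in-\K$ and $\langle u,c(x)\rangle=0$. This identifies the zeros of $\Scal$.

Write $p$ and $\tilde p$ for the two points in \eqref{eq:prox}. Adding the strong convexity inequalities at these minimizers gives
\[
\|p-\tilde p\|^2\le\langle x-\tilde x,p-\tilde p\rangle+\langle u-\tilde u,c(\tilde p)-c(p)\rangle.
\]
This implies \eqref{eq:prox} and continuity of $\Scal$. In the smooth case, $\nabla_xL(p,u)=x-p$, so $\|\nabla_xL(x,u)\|\le(1+L_f+L_J\|u\|)\|x-p\|$. Since $\|J_c\|\le M$, \eqref{eq:compare} follows.
\end{proof}

\subsection{Energy dissipation with a filtered constraint}
\label{sec:flow}

For smooth data and $\X=\R^n$, the flow underlying recursive estimation is
\begin{equation}
\dot x=-\nabla_xL(x,\lambda),\quad
\dot u=\lambda-u,\quad
\theta\dot y=c(x)-y,\quad
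\lambda=P(u+y).
\label{eq:flow}
\end{equation}
Here $y$ estimates $c(x)$, and $\theta>0$ is the ratio of the multiplier gain to the estimation gain. Fix $z_*=(x_*,u_*)\in\Zstar$ and set $f_*\coloneqq f(x_*)$. With $s=\lambda+\nu$ as in \eqref{eq:moreau}, define
\begin{equation}
\Phi_*(s)\coloneqq\tfrac12\|P(s)\|^2-\langle u_*,s\rangle+\tfrac12\|u_*\|^2
=\tfrac12\|\lambda-u_*\|^2-\langle u_*,\nu\rangle\ge0.
\label{eq:phi}
\end{equation}
Its gradient is $P(s)-u_*$. The joint energy is
\[
W_*^\theta(x,u,y)\coloneqq\frac12\|x-x_*\|^2+\frac{1-\theta}2\|u-u_*\|^2+\theta\,\Phi_*(u+y).
\]
The left side of the next inequality is the derivative of $W_*^\theta$ along \eqref{eq:flow}. We state it in a form that also applies to nonsmooth data.

\begin{lemma}[Dissipation inequality]
\label{lem:energy}
Let Assumption~\ref{ass:convex} hold and let $(x,u,y)\in\X\times\Ccal\times\R^m$. Write $u+y=\lambda+\nu$ as in \eqref{eq:moreau} and put $d\coloneqq\lambda-u$. If $G$ is a subgradient of $L(\cdot,\lambda)$ on $\X$ at $x$, then
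\begin{multline*}
-\langle G,x-x_*\rangle+(1-\theta)\langle u-u_*,d\rangle
+\langle\lambda-u_*,\theta d+c(x)-y\rangle\\
\le-\Delta-(1-\theta)\|d\|^2,
\end{multline*}
where $\Delta\coloneqq f(x)-f_*+\langle u_*,c(x)-\nu\rangle\ge0$.
\end{lemma}

\begin{proof}
Since $y=d+\nu$, the second and third terms add up to
\[
\langle\lambda-u_*,c(x)-\nu\rangle-(1-\theta)\|d\|^2.
\]
The first term is at most $L(x_*,\lambda)-L(x,\lambda)\le f_*-f(x)-\langle\lambda,c(x)\rangle$. Add these expressions and use $\langle\lambda,\nu\rangle=0$. Finally, $\Delta\ge0$ because $L(x,u_*)\ge f_*$ and $\langle u_*,\nu\rangle\le0$.
\end{proof}

\section{Loss of convergence from the choice of steps}
\label{sec:obstructions}

A \emph{schedule} is a pair of deterministic sequences with $0<\kappa\alpha_k\le1$ and $0<\gamma_k\le1$. Let $\hat g_k$ and $\hat J_k$ be first order observations of $f$ and $c$ at $x_k$, and let $\hat c_{k+1}=c(x_{k+1})+\varepsilon_{k+1}$. From $(x_0,u_0,y_0)\in\X\times\Ccal\times\R^m$, the iteration is
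\begin{equation}
\begin{aligned}
\lambda_k&\coloneqq P_D(u_k+Dy_k),\qquad d_k\coloneqq\lambda_k-u_k,\\
x_{k+1}&\coloneqq\Pi_\X\bigl(x_k-\alpha_k(\hat g_k+\hat J_k^\top\lambda_k)\bigr),\\
u_{k+1}&\coloneqq u_k+\kappa\alpha_kd_k,\\
y_{k+1}&\coloneqq(1-\gamma_k)y_k+\gamma_k\hat c_{k+1},
\end{aligned}
\label{eq:algorithm}
\end{equation}
where $\Pi_\X$ is the Euclidean projection. For $\X=\R^n$ this is the iteration of \citep{liu2026}. Convexity of $\Ccal$ gives $u_k\in\Ccal$ for all $k$. Set
\[
z_k\coloneqq(x_k,u_k),\qquad e_k\coloneqq y_k-c(x_k),\qquad
\theta_k\coloneqq\frac{\kappa\alpha_k}{\gamma_k}.
\]
The scaling \eqref{eq:scaling} extends to \eqref{eq:algorithm} by taking $y'=D^{1/2}y$, $\hat c'=D^{1/2}\hat c$, $\hat g'=\hat g/\sqrt\kappa$, $\hat J'=D^{1/2}\hat J/\sqrt\kappa$, and $\alpha_k'=\kappa\alpha_k$. It leaves $\gamma_k$ and $\theta_k$ unchanged. In normalized variables we also write
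\[
s_k\coloneqq u_k+y_k,\qquad\nu_k\coloneqq s_k-\lambda_k=y_k-d_k\in-\K.
\]
We will repeatedly use summation by parts in the form
\begin{equation}
\sum_{k<T}\theta_k(X_{k+1}-X_k)=\theta_TX_T-\theta_0X_0-\sum_{k<T}(\theta_{k+1}-\theta_k)X_{k+1}.
\label{eq:abel}
\end{equation}

The estimation gain can be wrong in two ways. If it is too large, the noise left in $y_k$ pushes the multiplier along the KKT set. If it is too small, the lag in $y_k$ removes the damping. Both examples have $\X=\R$ and exact derivatives.

\begin{proposition}[Drift caused by a large gain]
\label{prop:drift}
Suppose $\sum_k|\theta_{k+1}-\theta_k|<\infty$ and $\sum_k\alpha_k\gamma_k=\infty$. Let
\[
\K=\Ccal=\{s\in\R^3:s_1\ge(s_2^2+s_3^2)^{1/2}\},\qquad f\equiv0,\qquad c\equiv(-1,1,0).
\]
Take $y_0=(-1,1,0)$ and $\varepsilon_k=(0,0,\epsilon_k)$, where the $\epsilon_k$ are independent uniform signs. Then $z_k$ converges to a KKT point with probability zero.
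\end{proposition}

\begin{proof}
We have $y_k=(-1,1,\zeta_k)$ with $|\zeta_k|\le1$ and
\[
\theta_k(\zeta_{k+1}^2-\zeta_k^2)
=-(2-\gamma_k)\alpha_k\zeta_k^2+2(1-\gamma_k)\alpha_k\zeta_k\epsilon_{k+1}+\alpha_k\gamma_k.
\]
The left side has bounded partial sums by \eqref{eq:abel}. On the event $\sum_k\alpha_k\zeta_k^2<\infty$, the martingale formed by the middle terms has finite predictable quadratic variation, so it converges almost surely there. This is incompatible with $\sum_k\alpha_k\gamma_k=\infty$. Hence $\sum_k\alpha_k\zeta_k^2=\infty$ almost surely.

The KKT multipliers are $t(1,1,0)$ with $t\ge0$. Consider a path on which $u_k$ converges to one of them. Then $s_k$ and $\nu_k$ are bounded, and
\[
(u_{k+1,1}+u_{k+1,2})-(u_{k,1}+u_{k,2})=\alpha_k(-\nu_{k,1}-\nu_{k,2})\ge0
\]
is summable. Since $\nu_k\in-\K$, we have $\nu_{k,3}^2\le(-\nu_{k,1}-\nu_{k,2})(\nu_{k,2}-\nu_{k,1})$. Thus $\sum_k\alpha_k\nu_{k,3}^2<\infty$.

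Put $\rho_k\coloneqq(s_{k,2}^2+s_{k,3}^2)^{1/2}$. Then $s_{k,2}\to t+1$ and $\rho_k-s_{k,1}\ge s_{k,2}-s_{k,1}\to2$. For large $k$, the formula for projection onto the second order cone gives
\[
\nu_{k,3}=s_{k,3}\min\Bigl\{1,\frac{\rho_k-s_{k,1}}{2\rho_k}\Bigr\},
\]
and the last factor is bounded away from zero. Therefore $\sum_k\alpha_k(s_{k,3}^2+\lambda_{k,3}^2)<\infty$. Summing $u_{k+1,3}^2\le(1-\alpha_k)u_{k,3}^2+\alpha_k\lambda_{k,3}^2$ gives $\sum_k\alpha_ku_{k,3}^2<\infty$. As $\zeta_k=s_{k,3}-u_{k,3}$, the path lies in the null event $\sum_k\alpha_k\zeta_k^2<\infty$.
\end{proof}

\begin{proposition}[Loss of damping caused by a small gain]
\label{prop:lag}
Suppose $\sum_k\gamma_k=\infty$ and one of the following holds:
\begin{enumerate}
\item[(a)] $\theta_k=1$ for all $k$;
\item[(b)] $\alpha_k\to0$ and $\theta_k\to\theta_\infty\in(1,\infty)$;
\item[(c)] the schedule is \eqref{eq:power} with $0\le a<b\le1$.
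\end{enumerate}
Let $f\equiv0$, $c(x)=x$, and $\K=\{0\}$. There is an index $\ell$ with the following property. If $x_0,u_0,y_0,\varepsilon_1,\ldots,\varepsilon_\ell$ are independent standard normal variables and all later errors vanish, then $z_k$ converges to the unique KKT point $(0,0)$ with probability zero.
\end{proposition}

\begin{proof}
For $k\ge\ell$, the state $Z_k\coloneqq(x_k,u_k,y_k)$ obeys the linear recursion
\[
x_{k+1}=x_k-\alpha_k(u_k+y_k),\quad
u_{k+1}=u_k+\alpha_ky_k,\quad
y_{k+1}=y_k+\gamma_k(x_{k+1}-y_k).
\]
By induction, $Z_\ell$ has a density: for $k<\ell$, the pair $z_{k+1}$ is a surjective linear image of $Z_k$, and $y_{k+1}$ receives independent normal noise. Since $\sum_k\gamma_k=\infty$, $z_k\to0$ implies $Z_k\to0$. The values of $Z_\ell$ for which $Z_k\to0$ form a subspace. It suffices to show that this subspace is proper for some $\ell$.

In case (a), $x_{k+1}=x_k-\alpha_ks_k$ and $s_{k+1}=s_k+\alpha_kx_{k+1}$. These maps of the plane have determinant one, so their products do not tend to zero.

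Set $\omega_k\coloneqq\theta_\infty^{-1/3}$ in case (b) and $\omega_k\coloneqq\theta_k^{-1/3}$ in case (c), and let $h_k\coloneqq\alpha_k\omega_k$. In case (c), $h_k$ has order $k^{-(2a+b)/3}$ with $0<(2a+b)/3<1$. In both cases, therefore, $\omega_k\to\omega\in[0,1)$, $h_k\to0$, $\sum_kh_k=\infty$, and
\[
\gamma_k=(1+o(1))h_k\omega_k^2,\qquad\omega_k/\omega_{k+1}=1+o(h_k).
\]
The vector $Y_k\coloneqq(x_k,u_k/\omega_k,y_k/\omega_k^2)$ thus satisfies
\[
Y_{k+1}=(I+h_kB+o(h_k))Y_k,\qquad
B\coloneqq\begin{pmatrix}0&-1&-\omega\\0&0&1\\1&0&-\omega^2\end{pmatrix}.
\]
The characteristic polynomial of $B$ is $t^3+\omega^2t^2+\omega t+1$. Its value at $-\omega^2$ is $1-\omega^3>0$, so it has a real root below $-\omega^2$. The other two roots have positive sum and positive product, and hence positive real parts.

Solving Lyapunov equations on the stable and unstable subspaces gives a symmetric matrix $Q$ with a positive eigenvalue and $B^\top Q+QB\succeq2I$. For $\ell$ large and all $k\ge\ell$,
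\[
Y_{k+1}^\top QY_{k+1}\ge Y_k^\top QY_k+h_k\|Y_k\|^2\ge(1+h_k/\|Q\|)\,Y_k^\top QY_k.
\]
If $Y_\ell^\top QY_\ell>0$, then $\|Y_k\|\to\infty$, and in case (c) the growth is faster than every power of $k$. Since $\|Z_k\|\ge\omega_k^2\|Y_k\|$ for large $k$, this solution is unbounded.
\end{proof}

\section{Recursive estimation with general steps}
\label{sec:method}

\subsection{Growth and observations}

Let $\Fcal_k$ be generated by the initial state and the observations made before $(\hat g_k,\hat J_k)$. Let $\Fcal_k^+$ contain these two observations as well, and write $\E_k\coloneqq\E[\,\cdot\mid\Fcal_k]$.

\begin{assumption}[Subgradient observations]
\label{ass:oracle}
The initial state is square integrable, and $\E[\varepsilon_{k+1}\mid\Fcal_k^+]=0$. The means $g_k\coloneqq\E_k\hat g_k$ and $J_k\coloneqq\E_k\hat J_k$ satisfy, for all $w\in\X$,
\begin{equation}
f(w)\ge f(x_k)+\langle g_k,w-x_k\rangle,\qquad
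c(w)-c(x_k)-J_k(w-x_k)\in\K.
\label{eq:subgradient}
\end{equation}
There is a constant $M$ such that $c$ is $M$-Lipschitz on $\X$ and
\[
\begin{gathered}
\E_k\|\hat g_k\|^2\le M^2(1+\|x_k\|^2),\qquad\E_k\|\hat J_k\|^2\le M^2,\\
\E[\|\varepsilon_{k+1}\|^2\mid\Fcal_k^+]\le M^2(1+\|x_{k+1}\|^2).
\end{gathered}
\]
\end{assumption}

For componentwise inequalities, \eqref{eq:subgradient} says that $g_k$ and the rows of $J_k$ are subgradients. An \emph{instance} is a problem, a metric $D$, an initial state, and an observation model satisfying Assumptions~\ref{ass:convex} and~\ref{ass:oracle}. The hypotheses of \citep[Theorem~5.3]{liu2026} imply these assumptions. Nonsmooth data and variances that grow with the iterate are now allowed as well.

\subsection{Convergence theorem and its converse}

\begin{theorem}[Almost sure point convergence]
\label{thm:main}
Suppose Assumptions~\ref{ass:convex} and~\ref{ass:oracle} hold and the schedule satisfies
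\begin{equation}
\sum_k\alpha_k=\infty,\quad
\sum_k\alpha_k\gamma_k<\infty,\quad
\sum_k|\theta_{k+1}-\theta_k|<\infty,\quad
\lim_k\theta_k<1.
\label{eq:steps}
\end{equation}
Then the iterates $z_k$ of \eqref{eq:algorithm} converge almost surely to a random point $(x^\infty,u^\infty)\in\Zstar$, and
\begin{equation}
\sup_k\E\bigl[\|z_k\|^2+\|e_k\|^2\bigr]<\infty,\qquad
\sum_k\alpha_k\E\bigl[\Scal(z_k)+\|e_k\|^2\bigr]<\infty.
\label{eq:conclusions}
\end{equation}
If $\gamma_k\to0$, then $\E\|e_k\|^2\to0$. If $\sum_k\gamma_k^2<\infty$, then $e_k\to0$ and $\lambda_k\to u^\infty$ almost surely.
\end{theorem}

The schedules of \citep{liu2026} satisfy \eqref{eq:steps} and $\sum_k\gamma_k^2<\infty$. Since $\mathcal R$ is continuous for their data, every conclusion of their theorem is recovered. Theorem~\ref{thm:main} also covers any Robbins--Monro gain $\gamma_k\le1$ with $\kappa\alpha_k=\theta\gamma_k$ and a fixed $\theta\in(0,1)$.

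\begin{theorem}[Necessity]
\label{thm:sharp}
Suppose the schedule has the form \eqref{eq:power} with $a,b\ge0$, or $\theta_k$ has bounded variation and a limit different from one.
\begin{enumerate}
\item[(i)] The iterates $z_k$ converge almost surely to a KKT point on every instance if and only if \eqref{eq:steps} holds. For \eqref{eq:power}, this condition is \eqref{eq:region}.
\item[(ii)] Under \eqref{eq:steps}, $e_k\to0$ almost surely on every instance if and only if $\sum_k\gamma_k^2<\infty$.
\end{enumerate}
When one of these conditions fails, the corresponding convergence has probability zero on an instance with $\X=\R$, $m\le3$, quadratic or zero $f$, affine $c$, exact derivatives, and constraint errors of uniformly bounded variance.
\end{theorem}

\section{Convergence analysis}
\label{sec:proof}

We first derive estimates over a finite horizon $T$. Define
\[
\eta_k\coloneqq\kappa\alpha_k\gamma_k+|\theta_{k+1}-\theta_k|,
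\]
and consider the condition
\begin{equation}
\theta_k\le\bar\theta<1\quad(0\le k\le T),\qquad\sum_{k<T}\eta_k\le\Gamma.
\label{eq:horizon}
\end{equation}
In normalized variables it implies $\alpha_k\le\gamma_k$ and $\alpha_k^2\le\eta_k$. Assumptions~\ref{ass:convex} and~\ref{ass:oracle} are in force throughout the section. The letter $C$ denotes constants depending only on $M$, $z_*$, $c(x_*)$, $\bar\theta$, $\Gamma$, $\kappa$, $D$, and the initial second moment. They do not depend on $k$ or $T$. Write
\[
\begin{gathered}
N_k\coloneqq1+\|z_k\|^2+\|y_k\|^2,\qquad
W_k\coloneqq W_*^{\theta_k}(x_k,u_k,y_k),\\
\hat G_k\coloneqq\hat g_k+\hat J_k^\top\lambda_k,\qquad
\Delta_k\coloneqq f(x_k)-f_*+\langle u_*,c(x_k)-\nu_k\rangle.
\end{gathered}
\]
By \eqref{eq:subgradient}, $G_k\coloneqq\E_k\hat G_k$ is a subgradient of $L(\cdot,\lambda_k)$ on $\X$ at $x_k$.

\subsection{Growth and stability}

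\begin{lemma}[One step growth]
\label{lem:growth}
For every schedule, each of the quantities
\[
\E_k\|\hat G_k\|^2,\quad
\alpha_k^{-2}\E_k\|x_{k+1}-x_k\|^2,\quad
\E_k\|\varepsilon_{k+1}\|^2,\quad
\E_k\|\hat c_{k+1}\|^2,\quad
\E_kN_{k+1}
\]
is at most $CN_k$, and so is $|f(x_k)-f_*|$.
\end{lemma}

\begin{proof}
Nonexpansiveness gives $\|\lambda_k\|\le\|s_k\|$, $\|d_k\|\le\|y_k\|$, and $\|x_{k+1}-x_k\|\le\alpha_k\|\hat G_k\|$. The five displayed bounds follow in order from Assumption~\ref{ass:oracle} and $\alpha_k,\gamma_k\le1$. For the last bound, use
$-\langle u_*,c(x_k)\rangle\le f(x_k)-f_*\le\langle g_k,x_k-x_*\rangle$.
\end{proof}

\begin{lemma}[Joint energy estimate]
\label{lem:joint}
Under \eqref{eq:horizon}, for $k<T$,
\begin{equation}
\E_kW_{k+1}\le W_k-\alpha_k\Delta_k-(1-\bar\theta)\alpha_k\|d_k\|^2+C\eta_kN_k.
\label{eq:joint}
\end{equation}
Moreover,
\begin{equation}
\max_{k\le T}\E N_k\le C,\qquad
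\sum_{k<T}\alpha_k\E\bigl[\Delta_k+\|d_k\|^2\bigr]\le C.
\label{eq:stability}
\end{equation}
\end{lemma}

\begin{proof}
Put $v_k\coloneqq\theta_kd_k+\hat c_{k+1}-y_k$, so that $s_{k+1}=s_k+\gamma_kv_k$. Nonexpansiveness of $\Pi_\X$, smoothness of $\Phi_*$, and $\theta_k\gamma_k=\alpha_k$ give
\[
\begin{aligned}
\tfrac12\|x_{k+1}-x_*\|^2&\le\tfrac12\|x_k-x_*\|^2-\alpha_k\langle\hat G_k,x_k-x_*\rangle+\tfrac12\alpha_k^2\|\hat G_k\|^2,\\
\tfrac12\|u_{k+1}-u_*\|^2&=\tfrac12\|u_k-u_*\|^2+\alpha_k\langle u_k-u_*,d_k\rangle+\tfrac12\alpha_k^2\|d_k\|^2,\\
\theta_k\Phi_*(s_{k+1})&\le\theta_k\Phi_*(s_k)+\alpha_k\langle\lambda_k-u_*,v_k\rangle+\tfrac12\alpha_k\gamma_k\|v_k\|^2.
\end{aligned}
\]
Multiply the second line by $1-\theta_k$, add the three lines, and apply $\E_k$. By Lemma~\ref{lem:growth}, the quadratic remainders contribute at most $C\eta_kN_k$. Also $\|\E_k\hat c_{k+1}-c(x_k)\|\le C\alpha_kN_k^{1/2}$, so replacing $\hat c_{k+1}$ by $c(x_k)$ in the linear term costs at most $C\alpha_k^2N_k$. Lemma~\ref{lem:energy} then bounds the linear terms. Finally, changing $\theta_k$ to $\theta_{k+1}$ in the energy at the new state costs at most $C|\theta_{k+1}-\theta_k|N_{k+1}$. This proves \eqref{eq:joint}.

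By \eqref{eq:phi},
\begin{equation}
W_k\ge\tfrac12\|x_k-x_*\|^2+\tfrac12(1-\bar\theta)\|u_k-u_*\|^2.
\label{eq:coercive}
\end{equation}
Let $m_k\coloneqq\E N_0+\max_{j\le k}\E W_j$. The vector $y_k$ is a convex combination of $y_0,\hat c_1,\ldots,\hat c_k$ with deterministic weights, and $\E\|\hat c_j\|^2\le C(1+\E\|x_j\|^2)$. Hence $\E N_k\le Cm_k$. Now \eqref{eq:joint} gives $m_{k+1}\le(1+C\eta_k)m_k$, so $m_T\le e^{C\Gamma}m_0$. This is the first bound in \eqref{eq:stability}. The second follows by summing \eqref{eq:joint} in expectation.
\end{proof}

\subsection{A second energy for the full residual}

Lemma~\ref{lem:joint} controls $d_k$, but gives neither primal stationarity nor tracking. To obtain them, let $p_k\coloneqq p(x_k,u_k)$ and define
\[
w_{k+1}\coloneqq(1-\alpha_k)w_k+\alpha_kp_k,\qquad
\bar\nu_{k+1}\coloneqq(1-\alpha_k)\bar\nu_k+\alpha_k\nu_k,
\]
with $w_0\coloneqq x_0$ and $\bar\nu_0\coloneqq\nu_0$. Then $w_{k+1}\in\X$ and $\bar\nu_{k+1}\in-\K$ are $\Fcal_k$-measurable. Set
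\[
\begin{gathered}
r_k\coloneqq\bigl(\|x_k-p_k\|^2+\|x_k-w_k\|^2\bigr)^{1/2},\\
\phi_k\coloneqq y_k-c(w_k),\qquad\psi_k\coloneqq\bar\nu_k-c(w_k).
\end{gathered}
\]
Subgradients need not be small near a solution, so $r_k$ does not control the speed of $x_k$. It does control the speed of $w_k$, and we therefore measure tracking against $c(w_k)$.

Since $p(z_*)=x_*$, \eqref{eq:prox} and \eqref{eq:stability} bound the second moments of $p_k$ and $\nu_k$ by $C$ for $k\le T$. By convexity, the same holds for $w_k$ and $\bar\nu_k$, and hence for $r_k$, $\phi_k$, and $\psi_k$. For a random sequence $X$, write
\[
[X]\coloneqq\Bigl(\sum_{k<T}\alpha_k\E\|X_k\|^2\Bigr)^{1/2}.
\]

\begin{lemma}[Stationarity estimate]
\label{lem:stationarity}
Under \eqref{eq:horizon}, $[r]^2\le C+2[d]\,([e]+2[\psi])$.
\end{lemma}

\begin{proof}
Define
\[
\Lambda_k(w)\coloneqq L(w,u_k)+\tfrac12\|w-x_k\|^2,\qquad
H_k\coloneqq\Lambda_k(w_k)-f_*-\langle u_k,\bar\nu_k\rangle.
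\]
From $L(w_k,u_*)\ge f_*$ and $\langle u_k,\bar\nu_k\rangle\le0$ we get $H_k\ge\langle u_k-u_*,c(w_k)\rangle$. The inequality $f(p_k)\le f(x_k)+\langle u_k,c(x_k)-c(p_k)\rangle$, Lemma~\ref{lem:growth}, and convexity give an integrable upper bound for $f(w_k)$. Thus $H_k$ is integrable, $\E H_T\ge-C$, and $\E H_0\le C$.

Because $w_{k+1}\in\X$ is $\Fcal_k$-measurable,
\[
\begin{aligned}
\E_k\Lambda_{k+1}(w_{k+1})\le{}&\Lambda_k(w_{k+1})+\alpha_k\langle G_k,w_{k+1}-x_k\rangle\\
&+\alpha_k\langle d_k,c(w_{k+1})\rangle+C\alpha_k^2N_k.
\end{aligned}
\]
Replacing $w_{k+1}$ by $w_k$ in the two inner products changes the expectation by at most $C\alpha_k^2$. The subgradient inequality and $\lambda_k=u_k+d_k$ give
\[
\langle G_k,w_k-x_k\rangle\le L(w_k,u_k)-L(x_k,u_k)+\langle d_k,c(w_k)-c(x_k)\rangle.
\]
Strong convexity of $\Lambda_k$ gives $\Lambda_k(p_k)\le L(x_k,u_k)-\frac12\|x_k-p_k\|^2$. Therefore
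\[
\begin{aligned}
\Lambda_k(w_{k+1})&\le\Lambda_k(w_k)+\alpha_k\bigl(\Lambda_k(p_k)-\Lambda_k(w_k)\bigr)\\
&\le\Lambda_k(w_k)+\alpha_k\bigl(L(x_k,u_k)-L(w_k,u_k)-\tfrac12r_k^2\bigr).
\end{aligned}
\]
The Lagrangian values cancel when these bounds are combined:
\begin{equation}
\E\Lambda_{k+1}(w_{k+1})\le\E\Bigl[\Lambda_k(w_k)-\frac{\alpha_k}2r_k^2+\alpha_k\langle d_k,2c(w_k)-c(x_k)\rangle\Bigr]+C\alpha_k^2.
\label{eq:Lambda}
\end{equation}

For the remaining part of $H_k$, the relations $\langle\lambda_k,\nu_k\rangle=0$ and $\langle\lambda_k,\bar\nu_k\rangle\le0$ imply $-\langle u_k,\nu_k-\bar\nu_k\rangle\le\langle d_k,\nu_k-\bar\nu_k\rangle$. Expanding the product then gives
\begin{equation}
-\E\langle u_{k+1},\bar\nu_{k+1}\rangle\le-\E\langle u_k,\bar\nu_k\rangle+\alpha_k\E\langle d_k,\nu_k-2\bar\nu_k\rangle+C\alpha_k^2.
\label{eq:slack}
\end{equation}
Add \eqref{eq:Lambda} and \eqref{eq:slack}. Since
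\[
2c(w_k)-c(x_k)+\nu_k-2\bar\nu_k=e_k-2\psi_k-d_k,
\]
we obtain
\[
\E H_{k+1}\le\E H_k-\frac{\alpha_k}2\E r_k^2+\alpha_k\E\langle d_k,e_k-2\psi_k\rangle+C\alpha_k^2.
\]
Summation and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

\begin{lemma}[Accumulated residual]
\label{lem:residual}
Under \eqref{eq:horizon},
\[
\sum_{k<T}\alpha_k\E\bigl[\Scal(z_k)+\|e_k\|^2\bigr]\le C.
\]
\end{lemma}

\begin{proof}
Put $\delta_k\coloneqq(c(w_{k+1})-c(w_k))/\alpha_k$, so that $\|\delta_k\|\le M\|p_k-w_k\|\le2Mr_k$. The definitions give
\[
\begin{aligned}
\phi_{k+1}&=(1-\gamma_k)\phi_k+\gamma_k\bigl(c(x_{k+1})-c(w_k)-\theta_k\delta_k\bigr)+\gamma_k\varepsilon_{k+1},\\
\psi_{k+1}&=(1-\alpha_k)\psi_k+\alpha_k(\phi_k-d_k-\delta_k).
\end{aligned}
\]
The vector $c(x_{k+1})-c(w_k)-\theta_k\delta_k$ is $\Fcal_k^+$-measurable and has norm at most $3Mr_k+M\alpha_k\|\hat G_k\|$. The cross term with $\varepsilon_{k+1}$ has mean zero. Convexity of the squared norm and $\alpha_k^2\le\gamma_k$ give
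\[
\E\|\phi_{k+1}\|^2\le(1-\gamma_k)\E\|\phi_k\|^2+C\gamma_k\E r_k^2+C\gamma_k^2.
\]
Multiply by $\theta_k$ and sum. By \eqref{eq:abel} with the bounded sequence $X_k=\E\|\phi_k\|^2$, and since $\theta_k\gamma_k^2\le\eta_k$, we find $[\phi]^2\le C+C[r]^2$. The second recursion gives
\[
\|\psi_{k+1}\|^2\le(1-\alpha_k)\|\psi_k\|^2+\alpha_k\|\phi_k-d_k-\delta_k\|^2,
\]
so $[\psi]^2\le C(1+[\phi]^2+[d]^2+[r]^2)$. We also have $\|e_k\|\le\|\phi_k\|+Mr_k$, and $[d]\le C$ by \eqref{eq:stability}. Consequently,
\[
[e]+[\psi]\le C(1+[r]).
\]
Lemma~\ref{lem:stationarity} now reads $[r]^2\le C(1+[r])$. As $[r]$ is finite, $[r]\le C$, and then $[e]\le C$. Finally, nonexpansiveness gives $\|d(x_k,u_k)-d_k\|\le\|e_k\|$, so $\Scal(z_k)\le r_k^2+2\|d_k\|^2+2\|e_k\|^2$.
\end{proof}

The coupling term in Lemma~\ref{lem:stationarity} carries the factor $[d]$, which is already bounded. This is why the argument closes without any smallness condition involving $M$.

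\subsection{From the residual bound to convergence of the iterates}

We use the following form of the Robbins--Siegmund theorem \citep{robbins1971}. Suppose $X_k,b_k,c_k$ are nonnegative and adapted, $\E_kX_{k+1}\le X_k-b_k+c_k$, and $\sum_kc_k<\infty$ almost surely. Then, almost surely, $X_k$ has a finite limit and $\sum_kb_k<\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All states are square integrable by Lemma~\ref{lem:growth}. After discarding finitely many iterations, we may therefore assume that \eqref{eq:horizon} holds for every $T$ with the same $\bar\theta$ and $\Gamma$. Lemmas~\ref{lem:joint} and~\ref{lem:residual} give \eqref{eq:conclusions}, and $\sum_k\eta_kN_k<\infty$ almost surely.

For $q=(x_q,u_q)\in\Zstar$, let $W_k^q$ be the energy with reference point $q$. It converges almost surely by \eqref{eq:joint}. Fix a path on which this holds for all $q$ in a countable dense subset of $\Zstar$, and on which $\sum_k\alpha_k(\Scal(z_k)+\|e_k\|^2)<\infty$. Such paths have probability one.

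By \eqref{eq:coercive}, $z_k$ is bounded. Since $\sum_k\alpha_k=\infty$, there is a subsequence along which $\Scal(z_k)\to0$, $e_k\to0$, and $z_k\to z^\infty=(x^\infty,u^\infty)$. Proposition~\ref{prop:residual} gives $z^\infty\in\Zstar$. Along this subsequence, $s_k$ tends to $u^\infty+c(x^\infty)$, and this sum is the decomposition \eqref{eq:moreau} of the limit. With $\theta_\infty\coloneqq\lim_k\theta_k$, formula \eqref{eq:phi} identifies the limit of the whole energy sequence:
\[
\lim_kW_k^q=\tfrac12\|z^\infty-q\|^2+\theta_\infty\langle u^\infty-u_q,c(x^\infty)\rangle.
\]
By \eqref{eq:coercive}, this number is at least $\frac12(1-\bar\theta)\limsup_k\|z_k-q\|^2$. Letting $q\to z^\infty$ within the dense subset proves $z_k\to z^\infty$.

Suppose next that $\gamma_k\to0$, and put $\mu_k\coloneqq\E\|e_k\|^2$. The tracking error satisfies
\[
e_{k+1}=(1-\gamma_k)\bigl(e_k+c(x_k)-c(x_{k+1})\bigr)+\gamma_k\varepsilon_{k+1}.
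\]
Using $\|(1-\gamma)(e+h)\|^2\le(1-\gamma)\|e\|^2+\|h\|^2/\gamma$ and $\alpha_k\le\gamma_k$, we get
\[
\mu_{k+1}\le(1-\gamma_k)\mu_k+C\alpha_k+C\gamma_k^2.
\]
Fix $\epsilon>0$ and let $\tilde\mu_k\coloneqq\max\{\mu_k-\epsilon,0\}$. Once $C\gamma_k\le\epsilon$, we have $\tilde\mu_{k+1}\le\tilde\mu_k+C\alpha_k$. Hence $\tilde\mu_{k+1}^2-\tilde\mu_k^2\le2C\alpha_k\mu_k+C^2\alpha_k^2$, and the right side is summable. Thus $\tilde\mu_k$ converges. Its limit is zero because $\sum_k\alpha_k\mu_k<\infty=\sum_k\alpha_k$. As $\epsilon$ is arbitrary, $\mu_k\to0$.

Finally, suppose $\sum_k\gamma_k^2<\infty$. Define $\zeta_0\coloneqq0$ and $\zeta_{k+1}\coloneqq(1-\gamma_k)\zeta_k+\gamma_k\varepsilon_{k+1}$. Then
\[
\E_k\|\zeta_{k+1}\|^2\le(1-\gamma_k)\|\zeta_k\|^2+C\gamma_k^2N_k.
\]
The Robbins--Siegmund theorem and $\sum_k\gamma_k=\infty$ give $\zeta_k\to0$ almost surely. The difference $y_k-\zeta_k$ is a moving average, with gains $\gamma_k$, of the convergent sequence $c(x_{k+1})$. It therefore tends to $c(x^\infty)$. So $e_k\to0$ and $\lambda_k\to P(u^\infty+c(x^\infty))=u^\infty$.
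\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Sufficiency in both parts is Theorem~\ref{thm:main}. For \eqref{eq:power}, $\theta_k=\theta_0(1+k/\tau_0)^{b-a}$, so \eqref{eq:steps} is equivalent to \eqref{eq:region}.

Suppose \eqref{eq:steps} fails. If $\sum_k\alpha_k<\infty$, take $f(x)=x^2/4$, $c\equiv0$, and $x_0=1$. Then $x_k=\prod_{j<k}(1-\alpha_j/2)$ has a positive limit, which is not optimal.

If $\sum_k\alpha_k=\infty$ and $\sum_k\gamma_k<\infty$, take $f\equiv0$, $c\equiv0$, $\K=\{0\}$, and $y_0=0$. Choose $\ell\ge1$ with $\gamma_k<1$ for $k\ge\ell$, and let a uniform sign $\varepsilon_\ell$ be the only error. Then $y_k$ has a nonzero limit, and $u_{k+1}=u_k+\alpha_ky_k$ diverges.

Now let both sums be infinite. If $\theta_k$ does not have bounded variation, the schedule is \eqref{eq:power} with $a<b\le1$, and Proposition~\ref{prop:lag}(c) applies. If it has bounded variation and $\sum_k\alpha_k\gamma_k=\infty$, Proposition~\ref{prop:drift} applies. In the remaining case, $\alpha_k^2=\theta_k\alpha_k\gamma_k\to0$ and $\lim_k\theta_k\ge1$. A limit above one is covered by Proposition~\ref{prop:lag}(b). A limit equal to one can occur only for \eqref{eq:power} with $\theta_k\equiv1$, which is Proposition~\ref{prop:lag}(a). This proves (i).

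For (ii), suppose $\sum_k\gamma_k^2=\infty$, and take $f\equiv0$, $c\equiv0$, and $\K=\{0\}$. Let the errors be independent, with $\varepsilon_{k+1}=\pm1/\gamma_k$ with probability $\gamma_k^2/2$ each, and zero otherwise. They have variance one. By the second Borel--Cantelli lemma, almost surely $|e_{k+1}-(1-\gamma_k)e_k|=1$ infinitely often. Hence $e_k\not\to0$.
\end{proof}

\subsection{Finite time bounds}

Let $A_T\coloneqq\sum_{k<T}\alpha_k$ and $\bar x_T\coloneqq A_T^{-1}\sum_{k<T}\alpha_kx_k$. Let $\tau$ be an index, independent of the run, that equals $k<T$ with probability $\alpha_k/A_T$.

\begin{corollary}[Residual, objective, and feasibility]
\label{cor:rate}
Under Assumptions~\ref{ass:convex} and~\ref{ass:oracle} and condition \eqref{eq:horizon},
\[
\E\bigl[\Scal(z_\tau)+\|e_\tau\|^2\bigr]+\E|f(\bar x_T)-f_*|+\E\dist(c(\bar x_T),-\K)\le\frac C{A_T}.
\]
If $\X=\R^n$ and $\nabla f$, $J_c$ are Lipschitz, then also
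\[
\bigl(\E\,\mathcal R(z_\tau)^{1/2}\bigr)^2\le\frac{C(1+L_f+L_J)^2}{A_T}.
\]
\end{corollary}

\begin{proof}
The bound on the first term is Lemma~\ref{lem:residual}. The bound on $\mathcal R$ follows from it by \eqref{eq:compare}, \eqref{eq:stability}, and the Cauchy--Schwarz inequality.

For the other terms, put $\Sigma_T\coloneqq\sum_{k<T}\alpha_k(c(x_k)-\nu_k)$. The iteration gives
\[
\begin{aligned}
\alpha_k(c(x_k)-\nu_k)={}&(u_{k+1}-u_k)+\theta_k(y_{k+1}-y_k)\\
&-\alpha_k\varepsilon_{k+1}-\alpha_k\bigl(c(x_{k+1})-c(x_k)\bigr).
\end{aligned}
\]
The sums of the first two terms have expected norm at most $C$, by \eqref{eq:abel} and \eqref{eq:stability}. The third sum is a martingale with second moment at most $C\sum_{k<T}\alpha_k^2$. The fourth has expected norm at most $C\sum_{k<T}\alpha_k^2$. Thus $\E\|\Sigma_T\|\le C$.

Convexity of $c$ with respect to $\K$ and $\nu_k\in-\K$ give $c(\bar x_T)-\Sigma_T/A_T\in-\K$. This bounds the feasibility error. Finally,
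\[
-\|u_*\|\dist(c(\bar x_T),-\K)\le f(\bar x_T)-f_*\le\frac1{A_T}\Bigl(\sum_{k<T}\alpha_k\Delta_k-\langle u_*,\Sigma_T\rangle\Bigr),
\]
and \eqref{eq:stability} completes the proof.
\end{proof}

Fix $\theta\in(0,1)$ and take $\kappa\alpha_k=\theta\gamma_k$. The constant gain $\gamma_k=T^{-1/2}$ satisfies \eqref{eq:horizon} with $\Gamma=1$, so all the bounds are $O(T^{-1/2})$. For the objective error this order is optimal even without functional constraints \citep{nemirovski1983}. The gain $\gamma_k=(k+3)^{-1/2}/\log(k+3)$ needs no horizon. It gives $O(T^{-1/2}\log T)$ together with every conclusion of Theorem~\ref{thm:main}.

\section{Conclusion}

Recursive constraint estimation works under a simple rule. The estimation gain must exceed the multiplier step by a fixed factor, their ratio must have bounded variation, and their product must be summable while the steps are not. For power law schedules this rule is exact. It yields almost sure convergence to one KKT point on nonsmooth convex conic problems, and the same estimates bound the full residual over finite horizons. We have not obtained a rate for the last iterate. We have also not classified schedules outside \eqref{eq:power} whose ratio tends to one or has unbounded variation.

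\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Convergence under local bounds}
\label{app:local}

The global Lipschitz bound on $c$ cannot simply be deleted from Theorem~\ref{thm:main}. In normalized variables, take $f\equiv0$, $c(x)=x^2/2$, $\K=\R_+$, exact observations, $u_0=0$, $y_0=c(x_0)$, and any schedule \eqref{eq:power}. Then $x_{k+1}=(1-\alpha_k\lambda_k)x_k$ and $\lambda_k\ge y_k\ge\gamma_kx_k^2/2$. If $|x_0|$ is so large that $\alpha_k\gamma_k4^kx_0^2\ge6$ for all $k$, induction gives $|x_k|\ge2^k|x_0|$.

We show that escape to infinity is the only possible failure. It can be prevented by the expanding truncation device of stochastic approximation \citep{chen2002}.

\begin{assumption}[Local bounds]
\label{ass:local}
The initial state is deterministic. The observations are $\hat g(x_k;\xi_k)$, $\hat J(x_k;\xi_k)$, and $\hat c(x_{k+1};\xi_k')$, for measurable maps and independent identically distributed samples $\xi_0,\xi_0',\xi_1,\ldots$. At each $x\in\X$, the mean of $\hat c$ is $c(x)$, and the means of $\hat g$ and $\hat J$ satisfy \eqref{eq:subgradient}. On each bounded subset of $\X$, the three second moments are bounded and $c$ is Lipschitz.
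\end{assumption}

Choose radii $R_j\to\infty$. The \emph{restarted iteration} performs \eqref{eq:algorithm}, but resets $(x_{k+1},u_{k+1},y_{k+1})$ to $(x_0,u_0,y_0)$ whenever $\|x_{k+1}\|>R_j$. Here $j$ is the number of earlier resets. The index $k$ is not reset.

\begin{theorem}[Convergence without global growth bounds]
\label{thm:local}
Suppose Assumptions~\ref{ass:convex} and~\ref{ass:local} and condition \eqref{eq:steps} hold. Almost surely on the event $\sup_k\|x_k\|<\infty$, the iterates $z_k$ of \eqref{eq:algorithm} converge to a KKT point. Almost surely, the restarted iteration has finitely many resets and its iterates $z_k$ converge to a KKT point.
\end{theorem}

\begin{proof}
Let $Z^\ell$ be the run of \eqref{eq:algorithm} started from $(x_0,u_0,y_0)$ at index $\ell$. For an integer $R>\max\{\|x_0\|,\|x_*\|\}$, let $Z^{\ell,R}$ be the run with the same samples and with $\X$ replaced by $\X_R\coloneqq\{x\in\X:\|x\|\le R\}$. The restricted problem has the KKT point $z_*$ and satisfies Assumption~\ref{ass:oracle}. By Theorem~\ref{thm:main}, its primal--dual iterates converge almost surely to one of its KKT points.

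A local minimizer of a convex function is global. Hence the two runs coincide if either keeps $\|x_k\|<R$ for all $k$, and a restricted KKT point with $\|x\|<R$ belongs to $\Zstar$. Taking a countable union over $R$ and $\ell$ proves the first assertion simultaneously for all runs $Z^\ell$.

Now take $\ell$ so large that $\theta_k\le\bar\theta<1$ for $k\ge\ell$. The initial energy of $Z^{\ell,R}$ is at most
\[
\bar W\coloneqq\tfrac12\|z_0-z_*\|^2+\Phi_*(u_0+y_0),
\]
which depends on neither $\ell$ nor $R$. Lemma~\ref{lem:joint} applies to this run with constants that depend on $R$ but not on $\ell$. By \eqref{eq:joint}, the process $W_k+C\sum_{i\ge k}\eta_i\E_kN_i$ is a nonnegative supermartingale. Its maximal inequality, \eqref{eq:stability}, and \eqref{eq:coercive} give
\[
\mathbb P\bigl(\|x_k\|=R\text{ for some }k\ge\ell\bigr)\le
\frac{2\bigl(\bar W+C_R\sum_{i\ge\ell}\eta_i\bigr)}{(R-\|x_*\|)^2}.
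\]
Choose $R$ with $(R-\|x_*\|)^2\ge4(\bar W+1)$, and then $\ell_0$ with $C_R\sum_{i\ge\ell_0}\eta_i\le1$. For every $\ell\ge\ell_0$, the run $Z^\ell$ keeps $\|x_k\|<R$ forever with probability at least $1/2$.

The $j$th reset occurs at a stopping index that is at least $j$, and the later samples are independent of the past. Once $j\ge\ell_0$ and $R_j\ge R$, the conditional probability of another reset is therefore at most $1/2$. So the number of resets is almost surely finite. After the last one, the iteration agrees with a run $Z^\ell$ whose primal iterates are bounded, and the first assertion applies.
\end{proof}

\end{document}
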